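# When Tuning Removes Double Descent: Monotone Learning Curves for Random Feature Models with General Convex Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when optimal tuning removes double descent from random features (RF) regression with a convex regularizer. In the proportional limit, the tuned test error is non-increasing in the width for every even separable convex penalty that vanishes only at zero. This includes the LASSO and all $\ell_p^p$ penalties, and it also holds for the elastic net at any fixed mixing ratio. Evenness cannot be dropped: for an asymmetric, strongly convex penalty, the tuned error can rise by an arbitrarily large factor and then fall again. In the sample size, neither symmetry nor separability is needed. For Gaussian features of any dimension and covariance, and any convex regularizer with a unique minimizer, the tuned error is within $O((\log n/n)^{1/4})$ of a non-increasing curve. An asymptotic version holds for nonlinear random features.

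## 1 Introduction

A larger model or a larger data set can produce a worse predictor (Belkin et al., 2019). A common explanation is that this *double descent* reflects poor regularization and disappears once the hyperparameters are chosen well. The theoretical support for this explanation comes almost entirely from ridge regression, where the estimator has a closed form.

Bosch et al. (2022) argue that general regularizers must be understood too, since the implicit regularization of neural networks need not be quadratic. They obtain RF learning curves by applying the convex Gaussian min-max theorem (CGMT) twice, and they observe numerically that a stronger elastic net penalty flattens the peak. Their equations give the error at each setting of the hyperparameters. They leave open the shape of the curve: given a convex regularizer, can double descent always be tuned away?

We show that the answer depends on which resource grows. For the sample size it is yes. For the width it is yes for even penalties, and no in general.

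### 1.1 Main results

- **Width.** For every even separable convex penalty vanishing only at zero, the limiting test error with tuned strength and scale is non-increasing in the width (Theorem 4.2). For $\ell_p^p$ penalties and the elastic net, tuning the strength alone suffices. The proof has two parts:
  - Theorem 4.1 shows that the width and the penalty affect the error only through two numbers, the degrees of freedom and an effective width.
  - A new inequality for one-dimensional proximal maps (Lemma A.1) shows that a wider model can always keep the first number fixed without lowering the second.
- **Double descent that survives tuning.** For an asymmetric quadratic penalty, the tuned error can be arbitrarily small at widths $1.5n$ and $3n$, yet at least $1/8$ of the signal power at width $2n$ (Theorem 5.2).
- **Sample size.** Tuning removes sample-wise double descent, up to a vanishing error, for every convex regularizer with a unique minimizer (Theorem 4.3). For Gaussian features the bound is non-asymptotic and independent of the dimension and covariance.

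## 2 Related Works

Nakkiran et al. (2021) prove that tuned ridge regression is monotone in the sample size and the model size in isotropic Gaussian models. They also give a non-Gaussian counterexample. Patil & Du (2023) and Patil et al. (2024) prove asymptotic monotonicity in the sample size for ridge with general covariance. For RF ridge regression, Mei & Montanari (2022) observe that tuning removes the peak, and Simon et al. (2024) derive monotonicity in both resources from a deterministic approximation to the risk. Beyond ridge, Patil et al. (2022) observe a monotone curve for the tuned LASSO numerically, and enforce monotonicity by modifying the estimator through subsampling. We leave the estimator unchanged.

Precise asymptotics for convex RF problems appear in Dhifallah & Lu (2020), Loureiro et al. (2021) and Bosch et al. (2022). Zhang et al. (2026) treat more general non-Gaussian features. Theorem 4.1 uses the two-level CGMT of Bosch et al. Our target is independent of the features, so that different widths solve the same task.

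Describing constrained least squares by a localized Gaussian width follows Chatterjee (2014) and Zhou et al. (2021). The Gaussian replacement in Appendix D is only a tool. It combines ideas of Hu & Lu (2023), Montanari & Saeed (2022), Oymak & Tropp (2018) and Chatterjee (2009), and we prove it because we do not assume strong convexity.

## 3 Random Features and Preliminaries

Let $W\in\mathbb R^{m\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries, and let $\xi\in\mathbb R^d$ be a deterministic unit vector. An input $\mathbf z\sim\mathcal N(0,I_d)$ has features and label
$$x=\sigma(W\mathbf z)/\sqrt m,\qquad y=\sigma_*(\xi\cdot\mathbf z)+\sigma_\epsilon\epsilon ,$$
where $\epsilon\sim\mathcal N(0,1)$ is independent and $\sigma_\epsilon>0$. The functions $\sigma,\sigma_*$ are odd, with bounded first and second derivatives, and $\sigma$ is nonlinear. With $Z\sim\mathcal N(0,1)$, we assume the normalization $\mathbb E\sigma'(Z)=1$ and put
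$$\zeta=\mathbb E\sigma(Z)^2-1>0,\qquad F=\mathbb E\sigma_*'(Z),\qquad \sigma_0^2=\mathbb E\sigma_*(Z)^2-F^2+\sigma_\epsilon^2>0 .$$

Given $n$ independent samples $(X,\mathbf y)$ and a convex regularizer $g$, the estimator is any
$$\hat\theta_\lambda\in\arg\min_\theta\ \tfrac12L(\theta)^2+\lambda g(\theta),\qquad L(\theta)=|\mathbf y-X\theta|/\sqrt n. \tag{1}$$
Here $|\cdot|$ is the Euclidean norm. The test error is $\mathcal E(\theta)=\mathbb E[(y-\theta\cdot x)^2\mid W]$. In the proportional limit, $n/d\to\nu$ and $m/d\to\mu$ with $\nu,\mu\in(0,\infty)$.

A *penalty* is a convex function $r:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$. At scale $a>0$ it gives the separable regularizer
$$g(\theta)=\frac1m\sum_j r(\theta_j/a).$$
Its *shrinkage functions* form the family $\mathcal H_r$ of maps $\eta$ defined by
$$z-\eta(z)\in c_2\,\partial r\big(\eta(z)/c_1\big),\qquad c_1,c_2>0. \tag{2}$$
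Each is a proximal map, so $\eta(0)=0$ and $0\le\eta'\le1$. We write
$$P=\mathbb E[Z\eta(Z)]=\mathbb E\eta'(Z)>0,\qquad N=\mathbb E\eta(Z)^2 ,$$
and note that $P^2\le N\le P$.

We use the CGMT in the form given by Thrampoulidis et al. (2015). Let $G,\mathbf g,\mathbf h$ have i.i.d. standard Gaussian entries, let $S_1,S_2$ be compact, and let $f$ be continuous. Put
$$\mathrm{PO}=\min_{v\in S_1}\max_{p\in S_2}\ p^\top Gv+f(v,p),\qquad \mathrm{AO}=\min_{v\in S_1}\max_{p\in S_2}\ |v|\,\mathbf h\cdot p-|p|\,\mathbf g\cdot v+f(v,p).$$
Then $\mathbb P(\mathrm{PO}<c)\le2\mathbb P(\mathrm{AO}\le c)$ for all $c$. If the sets are convex and $f$ is convex-concave, then also $\mathbb P(\mathrm{PO}>c)\le2\mathbb P(\mathrm{AO}\ge c)$.

## 4 Main results

### 4.1 Effective Width

For $D\in(0,\nu)$, let $b\in(0,1)$ be the unique solution of $D=(1-b)(b+\zeta)/b$. Define
$$\alpha_1=\frac{\nu(\sigma_0^2+b^2F^2)}{\nu-(1-b)^2},\qquad \alpha_2=\frac{\nu(b^2+\zeta)}{\nu-(1-b)^2},$$
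$$\alpha_3=(1-b)^2\Big(F^2+\frac{(b^2+\zeta)\alp_1}{b^2\nu}\Big),\qquad \alpha_4=(1-b)^2+\frac{(D-(1-b)^2)^2}{\nu-(1-b)^2}.$$
These numbers are positive, and $\alpha_4<D$ because $(1-b)^2<D<\nu$. For $\mu_e\ge D$, put
$$\mathcal A(D,\mu_e)=\sqrt{\frac{\alpha_3}{\mu_e-\alpha_4}},\qquad \mathcal R(D,\mu_e)=\alpha_1+\frac{\alpha_2\alpha_3}{\mu_e-\alpha_4}. \tag{3}$$
The function $\mathcal R$ does not involve $r$ or $\mu$, and it is decreasing in $\mu_e$.

**Theorem 4.1.** *For every penalty $r$ and all $\lambda,a>0$, the test error $\mathcal E(\hat\theta_\lambda)$ converges in probability to a constant $R(\lambda,a)$. Either $R(\lambda,a)$ equals the null error $\sigma_0^2+F^2$, or*
$$R(\lambda,a)=\mathcal R(\mu P,\ \mu P^2/N)$$
*for some $\eta\in\mathcal H_r$ with $\mu P<\nu$. Every such $\eta$ arises from some $(\lambda,a)$. The tuned error $R^*_r(\mu):=\inf_{\lambda,a}R(\lambda,a)$ is*
$$R_r^*(\mu)=\inf\big\{\mathcal R(\mu P,\mu P^2/N):\ \eta\in\mathcal H_r,\ \mu P<\nu\big\}. \tag{4}$$

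We call $D=\mu P$ the *degrees of freedom* and $\mu_e=\mu P^2/N$ the *effective width*, both per input dimension. They satisfy $D\le\mu_e\le\mu$. The proof is in Appendix B.

### 4.2 Monotonicity in the Width

**Theorem 4.2.** *If the penalty $r$ is even, then $R_r^*(\mu)$ is non-increasing in $\mu$. This holds for every $\nu$ and for every activation, target and noise level of Section 3.*

#### 4.2.1 Proof Sketch

To keep $D$ fixed in a wider model we must decrease $P$. Since $\mu_e=D\cdot P/N$, it suffices to do so without increasing $N/P$. We show that one direction works for all even penalties: in (2), replace $(c_1,c_2)$ by $(e^{-3t}c_1,e^{4t}c_2)$. Along this curve, the derivative of $N/P$ is a weighted sum of two integrals over the graph of $\partial r$. Each has an integrand of variable sign, and Appendix A shows that the favorable parts always dominate.

### 4.3 Monotonicity in the Sample Size

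Now let $g:\mathbb R^m\to\mathbb R\cup\{\infty\}$ be any closed convex function with a unique minimizer $\theta_0$. Put
$$\mathcal E_n^*=\inf_{\lambda>0}\mathcal E(\hat\theta_\lambda),\qquad \mathcal E_0=\mathcal E(\theta_0),\qquad \kappa^2=\mathcal E_0/\min_\theta\mathcal E(\theta).$$

**Theorem 4.3.** *There is an absolute constant $C$ such that the following hold.*

*(a) Let $(x,y)$ be any centered jointly Gaussian pair with $\kappa<\infty$. There is a deterministic non-increasing function $e(n)$ such that, for every $n\ge2$, with probability at least $1-n^{-2}$,*
$$|\mathcal E_n^*-e(n)|\le C\kappa\,\mathcal E_0\,(\log n/n)^{1/4}.$$

*(b) Consider the RF model in the proportional limit, with $|\theta_0|=O(\sqrt m)$. Let $e$ be the function from (a) for the Gaussian pair with the same second moments given $W$. Fix $\delta\in(0,1)$. With probability tending to one,*
$$\Big|\inf\big\{\mathcal E(\hat\theta_\lambda):\ L(\hat\theta_\lambda)^2>\delta^2\mathcal E_0\big\}-e(n)\Big|\le C\kappa\,\mathcal E_0\sqrt\delta .$$

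**Remark 4.4.** The theorem covers all norms, including the group LASSO, SLOPE and the nuclear norm, together with any convex constraint. The best linear predictor need not satisfy the constraint. Some condition on the minimizers of $g$ is necessary, since $g\equiv0$ gives ordinary least squares for every $\lambda$.

**Remark 4.5.** Adding a term $\theta^\natural\cdot x$ to the label amounts to translating $g$. Part (b) therefore also covers labels generated by the features themselves, as in Bosch et al. (2022), when $|\theta^\natural|=O(\sqrt m)$ and the noise is Gaussian.

#### 4.3.1 Proof Sketch

We parametrize the regularization path by the level $c=g(\hat\theta_\lambda)$, which makes the estimates independent of the scale and curvature of $g$. At a fixed level, more samples reduce the error predicted by the CGMT. Lowering the level then recovers the original error while keeping the predicted residual nonnegative. Hence the larger sample can match every point on the path of the smaller one. Appendix C gives the details.

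## 5 Regularized Random Features Examples

### 5.1 $\ell_p^p$ Regularization

For $r(t)=|t|^p$ with $p\ge1$, the scale $a$ is absorbed into $\lambda$. By Theorem 4.2, tuning $\lambda$ alone makes the error monotone in the width.

For $p=2$ we have $\eta(z)=Pz$, where $P\in(0,1)$ is arbitrary, so $\mu_e=\mu$. Thus (4) gives $R_r^*\ge R^*_{\rm ridge}$ for every penalty. In this regime, selecting features with an $\ell_1$ penalty cannot improve on tuned ridge regression. This parallels the optimality of quadratic objectives in Gaussian models (Bean et al., 2013; Advani & Ganguli, 2016).

### 5.2 Elastic net model

Tuning the scale lets the elastic net approach ridge regression. It is more informative to fix the mixing ratio.

**Theorem 5.1.** *Let $r(t)=|t|+\gamma t^2/2$ with $\gamma\ge0$ fixed. Then $\inf_{\lambda>0}R(\lambda,1)$ is non-increasing in $\mu$.*

### 5.3 An asymmetric penalty

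Write $t_\pm=\max(\pm t,0)$.

**Theorem 5.2.** *Let $\nu=F=1$ and $\zeta=\sigma_0^2=\varepsilon^2$, and take $r(t)=t_-^2+(\varepsilon^4/16)\,t_+^2$. As $\varepsilon\to0$,*
$$R_r^*(3/2)=O(\varepsilon),\qquad R_r^*(2)\ge\tfrac18,\qquad R_r^*(3)=O(\varepsilon).$$

These parameters are realized by $\sigma_*(t)=t$ and $\sigma(t)=t+c(\sin t-e^{-1/2}t)$ for a suitable $c$. The peak has a simple cause. At width $2n$, the penalty nearly suppresses the half of the neurons that have negative coefficients, and the other half sits at the interpolation threshold. Both theorems are proved in Appendix E.

## 6 Conclusions

Optimal tuning removes double descent well beyond ridge regression. For the sample size, convexity and a unique minimizer suffice. For the width, separable penalties need a further condition, and evenness suffices.

The results have three limits. Theorem 4.3(a) gives monotonicity only up to a vanishing error. The width results are asymptotic, and concern odd activations and single-index targets. For general even penalties we tune both strength and scale, and we do not know whether the strength alone is enough.

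## A Proof of Theorem 4.2

Write $\varphi(z)=e^{-z^2/2}$ and $Q(z)=\int_z^\infty\varphi$, so that $zQ\le\varphi$. Integrals without limits are over $[0,\infty)$.

### A.1 An inequality for proximal maps

**Lemma A.1.** *Let $\eta\not\equiv0$ be non-decreasing and 1-Lipschitz on $[0,\infty)$, with $\eta(0)=0$. Define $s\in(0,1]$ by $\int\eta(\eta-sz)\varphi\,dz=0$, and put $\chi=z-\eta$ and $\psi=2\eta-sz$. Then the integrals*
$$I_1=\int\psi\chi\varphi\,d\eta,\qquad I_2=\int\psi\eta\varphi\,d\chi$$
*satisfy $4I_1+3I_2\ge0$.*

*Proof.* **Step 1: reduction.** Define
$$G=2\eta Q-s\varphi,\qquad J(z)=\int_0^zG\,d\eta,\qquad B(z)=\int_0^z(s-\psi\eta)\varphi\,d\eta .$$
Then $zG\le\psi\varphi$. With $\eta_z=\min(\eta,\eta(z))$, integration by parts gives
$$J(z)=\int\eta_z(t)\,(\eta_z(t)-st)\,\varphi(t)\,dt, \tag{5}$$
so $J(0)=J(\infty)=0$. Since $d(\eta G)=(2G+s\varphi)\,d\eta-\psi\eta\varphi\,(d\eta+d\chi)$, we also have
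$$\int_0^z\psi\eta\varphi\,d\chi=B(z)+2J(z)-\eta(z)G(z). \tag{6}$$

On each component of $\{J<0\}$, the function $J$ vanishes at both ends. On such a component,
$$\int\psi\chi\varphi\,d\eta\ \ge\int z\chi\,dJ=\int(-J)\,d(z\chi)\ \ge\int(-J)(z+\chi)\,d\chi .$$
Summing over the components gives
$$I_1\ge\int J_-\,(z+\chi)\,d\chi-\int_{\{J\ge0\}}\psi_-\chi\varphi\,d\eta. \tag{7}$$

Let $\tau\le\infty$ be the first point at which $\psi\eta=s^2$. On $[0,\tau]$, the function $B$ is non-decreasing. Let $\rho$ be the last point of $[0,\tau]$ at which $2J\ge\eta G$, with $\rho=\infty$ if $\tau=\infty$. By (6), the interval $[0,\rho]$ contributes at least $B(\rho)$ to $I_2$.

Suppose that $z\in(\rho,\tau)$ and $\psi(z)<0$. Then $z+\chi\ge3z/2$ and $-J>-\eta G/2\ge\psi_-\eta\varphi/(2z)$. Hence $\frac43J_-(z+\chi)\ge\psi_-\eta\varphi$ at $z$. Together with (7), this gives $\frac43I_1+I_2\ge T_1+T_2$, where
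$$T_1=B(\rho)-\frac43\int_E\psi_-\chi\varphi\,d\eta,\qquad E=\{z\le\tau:\ J\ge0,\ \psi<0,\ \eta>0\},$$
$$T_2=\int_\tau^\infty\psi_+\eta\varphi\,d\chi-\frac43\int_\tau^\infty\psi_-\varphi\,d(\eta\chi).$$
It remains to show that both terms are nonnegative.

**Step 2: a bound on the negative parts.** For every $v>0$,
$$\int_{\{\eta\ge sv\}}\psi_-\varphi\,d(\eta\chi)\le\frac{s^2\varphi(2v)}{ev}. \tag{8}$$
To prove this, put $H=z\eta/s$, so that $d(\eta\chi)\le s\,dH$. Where $\eta\ge sv$ and $\psi<0$, we have $z\ge2v$ and $H\ge2v^2$. At such points,
$$\psi_-\varphi=\frac sz\,e^{-H}\,(z^2-2H)\,e^{-(z^2-2H)/2}\le\frac{s}{ev}\,e^{-H}.$$
Integrating over $H\ge2v^2$ gives (8).

**Step 3: $T_2\ge0$.** This is clear unless $\tau<\infty$ and $\psi$ has a first zero $z_2>\tau$. Since $\psi=(2-s)\eta-s\chi$, on $[\tau,z_2]$ we have
$$\psi\ge\psi(\tau)-s(\chi-\chi(\tau)).$$
In particular, $\chi$ increases by at least $\psi(\tau)/s$ on this interval. Using $\eta(\tau)\le\eta(z_2)=sz_2/2$, we obtain
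$$\int_\tau^{z_2}\psi\eta\varphi\,d\chi\ \ge\ \varphi(z_2)\frac{\eta(\tau)\psi(\tau)^2}{2s}=\frac{s^3\varphi(z_2)}{2\eta(\tau)}\ \ge\ \frac{s^2\varphi(z_2)}{z_2}.$$
By (8) with $v=z_2/2$, the subtracted term of $T_2$ is at most $\frac8{3e}\,s^2\varphi(z_2)/z_2$. Since $8<3e$, we get $T_2\ge0$.

**Step 4: $T_1\ge0$.** We may assume that $E$ is nonempty. Put $v_0=\inf_E\eta/s$, and fix $z\in E$. At this point $\eta G<0\le2J$, so $z\le\rho$. By (5) and Chebyshev's inequality for oppositely monotone functions,
$$0\le J(z)\le\int\eta_z(t)\,(\eta(z)-st)\,\varphi\,dt\le\Big(\eta(z)-s\sqrt{2/\pi}\Big)\int\eta_z\varphi\,dt .$$
Hence $v_0\ge\sqrt{2/\pi}$.

Let $T<z$ be the first point at which $\eta=s/2$. We claim that $T\le\max(6/5,v_0)$. Suppose $T>6/5$. We have $\int_0^{6/5}t\varphi=1-e^{-0.72}>\frac12$ and $\int_0^{6/5}\varphi<1$, so $\int_0^T(\frac12-t)\varphi<0$. Therefore
$$\int_0^T\eta(\eta-st)\varphi\ \le\ s\int_0^T\eta\,(\tfrac12-t)\varphi\ \le\ s\,\eta(\tfrac12)\int_0^T(\tfrac12-t)\varphi\ \le\ 0 .$$
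As $J(z)\ge0$, (5) now forces $\eta_z(t)\ge st$ for some $t\ge T$. Thus $\eta(z)\ge sT$ for every $z\in E$, which proves the claim.

With $v=\eta/s$, we have $\psi\eta\le(2-s)\eta^2\le sv^2$. Consequently,
$$B(\rho)\ge B(T)\ge s^2\varphi(T)\int_0^{1/2}(1-v^2)\,dv\ \ge\ \tfrac{11}{24}\,s^2\varphi\big(\max(\tfrac65,v_0)\big).$$
By (8), it is enough to check that
$$\frac{11}{24}\,\varphi\big(\max(\tfrac65,v_0)\big)\ge\frac{4e^{-2v_0^2}}{3ev_0}.$$
For $\sqrt{2/\pi}\le v_0\le6/5$, the left side exceeds $0.22$ and the right side is below $0.18$. For $v_0\ge6/5$, the inequality follows from $4/(3ev_0)<11/24$. ∎

### A.2 Completing the proof

Let $r$ be even, so that every $\eta\in\mathcal H_r$ is odd. Put $k_0=\sqrt{2/\pi}$. Integrating by parts and substituting $\eta=c_1u$ gives
$$P=k_0c_1\int\varphi\big(c_1u+c_2r'(u)\big)\,du,\qquad N=k_0c_1^2\int2u\,Q\big(c_1u+c_2r'(u)\big)\,du .$$
By dominated convergence, both are continuously differentiable in $(c_1,c_2)$. With $s=N/P$, direct differentiation gives
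$$c_2(\partial_{c_2}N-s\,\partial_{c_2}P)=-k_0I_1,$$
$$c_1(\partial_{c_1}N-s\,\partial_{c_1}P)=2N-sP-k_0\int\psi\eta\varphi\,d\eta=k_0I_2 .$$
Along the curve $(e^{-3t}c_1,e^{4t}c_2)$, Lemma A.1 therefore yields
$$\frac{d}{dt}\frac NP=-\frac{k_0}P\,(4I_1+3I_2)\le0 .$$
Moreover, $P\to0$ as $t\to\infty$, because $r'>0$ on $(0,\infty)$ forces $\eta\to0$ pointwise.

Let $\mu'>\mu$, and take any $\eta$ that is admissible in (4) at width $\mu$. Follow the curve until the moments $(P',N')$ satisfy $\mu'P'=\mu P$. Then $\mu'P'^2/N'\ge\mu P^2/N$. Since $\mathcal R$ decreases in its second argument, $R_r^*(\mu')\le R_r^*(\mu)$. ∎

## B Proof of Theorem 4.1

### B.1 The limiting problem

For $u=(u_0,\dots,u_3)\in\mathbb R^4$ and $A,q\in\mathbb R$, put
$$t=\sqrt{\sigma_0^2+|u|^2+\zeta A^2},\qquad \ell=\frac{u_1+\sqrt\zeta\,q}{\sqrt\nu},\qquad M=\big|(F-u_0,\ u_1,\ A-u_2,\ u_3,\ q)\big| .$$
Consider the following convex problem in these variables and a function $\vartheta=\vartheta(Z)\in L^2$:
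$$\min\ \tfrac12(t-\ell)_+^2+\lambda\,\mathbb E\,r(\vartheta/a)\quad\text{subject to}\quad\|\vartheta\|_2\le A,\quad M\le\sqrt\mu\,\mathbb E[Z\vartheta]. \tag{9}$$

**Existence.** On a sublevel set, $\mathbb E|\vartheta|$ is bounded, because $r$ grows at least linearly. Truncating $Z$ gives $\mathbb E[Z\vartheta]\le C_\varepsilon+\varepsilon A$ for every $\varepsilon>0$. Since $t\ge\sqrt\zeta A$ and $\ell=O(M)$, sublevel sets are bounded. A minimizer exists by weak lower semicontinuity.

**Uniqueness.** Call $\vartheta=A=q=0$, $u=(F,0,0,0)$ the *null point*. Every minimizer has $\beta:=t-\ell>0$. Otherwise $\vartheta\ne0$, since $\vartheta=0$ forces $\ell=0$. A small step toward the null point would then lower the penalty to first order and raise the loss only to second order. As $t$ is strictly convex in $(u,A)$, all minimizers share one value $t^\circ$.

**Optimality conditions.** Slater's condition holds: take $\vartheta=Z$, $A=2$ and $M=0$. Let $k_1,k_2\ge0$ be multipliers of the two constraints. Stationarity in $q$ forces $k_2>0$, so $M=\sqrt\mu\,\mathbb E[Z\vartheta]$.

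If $M=0$, the minimizer is the null point, and $t^2=\sigma_0^2+F^2$. Otherwise define $b\in(0,1)$ by $b/(1-b)=k_2t/(\beta M)$. Stationarity in $u$, $q$ and $A$ reads
$$u=\Big(bF,\ \frac{(1-b)t}{\sqrt\nu},\ bA,\ 0\Big),\qquad q=\frac{\sqrt\zeta\,(1-b)t}{b\sqrt\nu},\qquad k_1=\frac{\beta A(b+\zeta)}t. \tag{10}$$
In particular, $k_1>0$ and $A=\|\vartheta\|_2$. Put $D=(1-b)(b+\zeta)/b$. Then (10) gives $\beta=t(1-D/\nu)$, so $D<\nu$.

Stationarity in $\vartheta$ says that $\vartheta=k\,\eta(Z)$, where $k=k_2\sqrt\mu A/k_1=\sqrt\mu M/D$ and $\eta$ satisfies (2) with
$$c_1=a/k,\qquad c_2=\lambda/(ak_2\sqrt\mu). \tag{11}$$
The two active constraints become $M=\sqrt\mu\,kP$ and $A=k\sqrt N$. Hence $D=\mu P$ and $M^2/A^2=\mu P^2/N=\mu_e$. Substituting (10) into the definitions of $t$ and $M$ gives
$$t^2=\alpha_1+\alpha_2A^2,\qquad M^2=\alpha_3+\alpha_4A^2 .$$
Thus $A=\mathcal A(D,\mu_e)$ and $t^2=\mathcal R(D,\mu_e)$.

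Conversely, let $\eta\in\mathcal H_r$ satisfy $\mu P<\nu$. The same formulas define, in turn, $D,\mu_e,b,A,t,M,u,q,\beta,k_1,k_2,k$, and then $(a,\lambda)$ through (11). The resulting point satisfies the KKT conditions and so solves (9).

Finally, let $c_2\to\infty$. Then $D\to0$ and $b\to1$, while $\alpha_3,\alpha_4=O(D^2)$ and $\mu_e\ge D$. So $\mathcal R\to\sigma_0^2+F^2$, and the null point does not affect the infimum in (4).

### B.2 Convergence

We now show that $\mathcal E(\hat\theta_\lambda)\to(t^\circ)^2$. Restrict (1) to $|\theta|\le R_0\sqrt m$, with $R_0>(t^\circ+1)/\sqrt\zeta$. Put
$$U(\theta)=F\xi-W^\top\theta/\sqrt m,\qquad V=\big(\sigma_0,\ U,\ \sqrt{\zeta/m}\,\theta\big).$$
By Lemma D.2, $\mathcal E(\theta)=|V|^2+o(1)$ uniformly on this ball. By Lemmas D.1 and D.2, we may replace the residual by $GV$, with $G$ standard Gaussian, when minimizing over any subset of the ball.

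The first application of the CGMT replaces the objective, up to a uniform $o(1)$, by
$$\mathcal F(\theta,U)=\tfrac12\Big(|V|-\frac{\mathbf g_1\cdot U+\sqrt{\zeta/m}\ \mathbf g_2\cdot\theta}{\sqrt n}\Big)_+^2+\lambda g(\theta).$$
This function is convex, and it is Lipschitz in $U$ on bounded sets. We may therefore let $U$ range over a large fixed ball and add the exact penalty
$$\Lambda|U-U(\theta)|=\max_{|p|\le\Lambda}p\cdot(U-U(\theta)),$$
where $\Lambda\to\infty$ sufficiently slowly. A second application of the CGMT, now in $W$, gives the objective
$$\mathcal F(\theta,U)+\Lambda\Big(\big|U-F\xi+A\mathbf h/\sqrt d\,\big|-\frac{\mathbf g_3\cdot\theta}{\sqrt{md}}\Big)_+,\qquad A=\frac{|\theta|}{\sqrt m}. \tag{12}$$

The vectors $\xi$, $\mathbf g_1/\sqrt d$ and $-\mathbf h/\sqrt d$ are asymptotically orthonormal. Let $u_0,u_1,u_2$ be the coordinates of $U$ along them, and let $u_3$ be the norm of the remainder. Put $(q,q')=(\mathbf g_2\cdot\theta,\ \mathbf g_3\cdot\theta)/\sqrt{md}$.

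**Lower bound.** Take any sequence along which (12) is bounded. Pass to a subsequence on which $(u,A,q,q')$ converges. In the limit, $M^2\le q^2+q'^2$.

Let $\mathbf g$ be the unit-variance combination of $\mathbf g_2,\mathbf g_3$ in the direction of the limiting $(q,q')$, with any direction allowed if this limit is zero. Along a further subsequence, the empirical law of the pairs $(\theta_j,\mathbf g_j)$ converges to the law of a pair $(\Theta,Z)$. The bound on second moments and Fatou's lemma give
$$\sqrt\mu\,\mathbb E[Z\Theta]=\sqrt{q^2+q'^2},\qquad\|\Theta\|_2\le A,\qquad\mathbb E\,r(\Theta/a)\le\liminf g(\theta).$$
Thus $\vartheta=\mathbb E[\Theta\mid Z]$ is feasible in (9), with objective at most the lower limit of (12).

Now add the restriction $\big||V|-t^\circ\big|\ge\varepsilon$. By weak compactness and the uniqueness of $t^\circ$, the lower limit then exceeds the value of (9) by a positive constant.

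**Upper bound.** Take a minimizer of (9), and put $q'=\sqrt{M^2-q^2}$. Choose $\theta_j=\vartheta(\mathbf g_j)$ with $\mathbf g$ as above, and choose $U$ with coordinates $u$. By the law of large numbers, (12) at this point tends to the value of (9).

The lower bound transfers to the original problem by the first CGMT inequality, and the upper bound by the second. Hence $|V|\to t^\circ$ in probability at all restricted minimizers. These are interior points of the ball, so by convexity they are exactly the minimizers of (1). ∎

## C Proof of Theorem 4.3

### C.1 The deterministic curve

Rescale so that $\mathcal E_0=1$, and put $\varrho=1/\kappa$. Let $\theta^*$ minimize $\mathcal E$, let $\Sigma=\mathbb E xx^\top$, and write $\Delta(\theta)=|\Sigma^{1/2}(\theta-\theta^*)|$. Then $\mathcal E=\varrho^2+\Delta^2$ and $S:=\Delta(\theta_0)\le1$.

For $c\ge c_0:=g(\theta_0)$, the set $K_c=\{g\le c\}$ is compact and convex. Let $K_\infty=\operatorname{dom}g$. For $s\in[0,2]$ and $\mathbf g\sim\mathcal N(0,\Sigma)$, define
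$$w_c(s)=\mathbb E\sup\{\mathbf g\cdot(\theta-\theta^*):\ \theta\in K_c,\ \Delta(\theta)\le s\},\qquad\Phi_c(s)=\sqrt{\varrho^2+s^2}-\frac{w_c(s)}{\sqrt n},$$
where $\sup\emptyset=-\infty$. Put $v_n(c)=\inf_s\Phi_c(s)$. For finite $c$, let $s_n(c)$ be the minimizer.

The function $w$ is jointly concave and non-decreasing in $(c,s)$, and $w_\infty=\sup_cw_c$. Each $\Phi_c$ is $(\varrho^2/12)$-strongly convex, so
$$\Phi_c(s),\ \Phi_c(s')\le v_n(c)+\varepsilon\quad\Longrightarrow\quad|s-s'|\le10\kappa\sqrt\varepsilon. \tag{13}$$
The function $v_n$ is convex and non-increasing. It is continuous at $c_0$, because $K_c$ shrinks to $\{\theta_0\}$. We have $v_n(c_0)=1$ and $s_n(c_0)=S$. By (13),
$$|s_n(c)-s_n(c')|\le10\kappa\,|v_n(c)-v_n(c')|^{1/2}, \tag{14}$$
so $s_n$ is continuous as well. Define
$$s_n^*=\inf\{s_n(c):\ c<\infty,\ v_n(c)\ge0\},\qquad e(n)=\varrho^2+(s_n^*)^2 .$$

**Monotonicity of $e$.** Let $n'>n$, let $v_n(c)\ge0$, and put $s=s_n(c)$. This point minimizes $\sqrt n\sqrt{\varrho^2+s^2}-w_c(s)$, and raising $n$ raises the weight of the increasing term. Hence $s_{n'}(c)\le s$.

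If $s\ge S$, then $s^*_{n'}\le s$ immediately. Otherwise, by continuity, there is $c'\in[c_0,c]$ with $s_{n'}(c')=s$. At this level,
$$\sqrt{n'}\,v_{n'}(c')=\sqrt{n'}\sqrt{\varrho^2+s^2}-w_{c'}(s)\ge\sqrt n\,v_n(c)\ge0 .$$
So $s_{n'}^*\le s$ in both cases, and $e(n')\le e(n)$.

### C.2 Comparison with the estimator

We drop the subscript $n$ and first consider Gaussian data. Fix $\delta\ge C/\sqrt n$, and a uniform grid on $[0,2]$ with mesh between $\delta/4$ and $\delta/2$. Let $\Delta^+(\theta)$ be $\Delta(\theta)$ rounded up to the grid, and put $K_c'=K_c\cap\{\Delta\le2\}$. For each $c$, with probability at least $1-C\delta^{-1}e^{-n\delta^2/C}$,
$$\min_{K'_c}L\le(v(c)+\delta)_+\quad(c<\infty),\qquad\quad L(\theta)\ge\Phi_c(\Delta^+(\theta))-\delta\quad\text{for all }\theta\in K_c'. \tag{15}$$

To see this, write the residual as $G\,(\varrho,\Sigma^{1/2}(\theta-\theta^*))$ and its norm as a maximum over the unit ball. The auxiliary objective in the CGMT is
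$$n^{-1/2}\Big(|\mathbf h|\sqrt{\varrho^2+\Delta^2}-\varrho Z-\mathbf g\cdot(\theta-\theta^*)\Big)_+ .$$
Apply the second CGMT inequality on $K_c\cap\{\Delta\le s(c)\}$, and the first on the closure of each shell between consecutive grid points. Gaussian concentration of $|\mathbf h|$ and of the supremum in $w_c$ then gives (15).

Since $\hat\theta_\lambda\to\theta_0$ as $\lambda\to\infty$, both $\inf_\lambda\Delta(\hat\theta_\lambda)$ and $s^*$ lie in $[0,S]$. We may therefore assume that $\kappa\sqrt\delta$ is small.

**Lower bound.** For every integer $l\ge0$ with $1-l\delta>\max(\inf v,-3\delta)$, choose $c_l$ with $v(c_l)=1-l\delta$. Always include $c_0$, and let the next level after these be $\infty$. Assume (15) at these $O(1/\delta)$ levels.

Let $\hat\theta\ne\theta_0$ be a point of the path with $\Delta(\hat\theta)\le1$. Choose $l$ with $c_l<g(\hat\theta)\le c_{l+1}$. By optimality in (1), every point of $K_{c_l}$ has strictly larger loss than $\hat\theta$. So (15) gives
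$$0\le L(\hat\theta)<v(c_l)+\delta .$$
In particular $v(c_l)>-\delta$, and the choice of levels gives $v(c_{l+1})\ge v(c_l)-\delta$. Hence
$$\Phi_{c_{l+1}}(\Delta^+(\hat\theta))\le v(c_{l+1})+3\delta .$$
For $l'=\max(l-1,0)$ we have $v(c_{l'})\ge0$ and $\Phi_{c_{l+1}}(s(c_{l'}))\le v(c_{l+1})+2\delta$. By (13), $\Delta(\hat\theta)\ge s^*-C\kappa\sqrt\delta$.

**Upper bound.** Choose $c$ with $v(c)\ge0$ and $s(c)\le s^*+\delta$. If $v(c)+3\delta\ge1$, then (14) gives $S\le s^*+C\kappa\sqrt\delta$, and a large $\lambda$ suffices.

Otherwise, choose $c'\in(c_0,c)$ with $v(c')=v(c)+3\delta$, and assume (15) at $c$ and $c'$. By (13)–(15), every minimizer $\theta'$ of $L$ on $K'_{c'}$ satisfies
$$\Delta(\theta')\le s^*+C\kappa\sqrt\delta<2,\qquad L(\theta')\ge v(c)+2\delta>\min_{K_c}L .$$
By convexity, these points are exactly the minimizers of $L$ on $K_{c'}$. The point $\theta_0$ satisfies Slater's condition, and the second inequality shows that the Lagrange multiplier $\lambda$ is positive. All solutions of (1) at this $\lambda$ have the same residual and the same value of $g$. They all therefore obey the displayed bound on $\Delta$.

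Taking $\delta=C\sqrt{\log n/n}$ and a union bound proves (a).

**Part (b).** By Lemma D.2, the set $\{\Delta\le2\}$ lies in a ball of radius $O(\sqrt m)$. For fixed $\delta$, Lemma D.1 transfers (15) to the RF model, with its first bound weakened to $v(c)_++\delta$. The upper bound argument is unchanged, and it produces a point with $L>\delta$. In the lower bound argument, the restriction $L(\hat\theta)>\delta$ forces $v(c_l)>0$. So again $L(\hat\theta)<v(c_l)+\delta$, and the rest is unchanged. ∎

## D Gaussian Replacement

**Lemma D.1.** *Let $p\le Cn$, and let $x\in\mathbb R^p$ have coordinates $x_j=\sigma_j(w_j\cdot\mathbf z)$ with $\mathbf z$ standard Gaussian. Assume that each $\sigma_j$ is odd, that $|\sigma_j'|,|\sigma_j''|\le C$, and that the matrix $W$ with rows $w_j$ has $\|W\|\le C$. Put $\Sigma=\mathbb Exx^\top$. Let $X$ and $G$ have $n$ independent rows, distributed as $x$ and as $\mathbf g\sim\mathcal N(0,\Sigma)$ respectively. Uniformly over nonempty sets $T\subset\{|v|\le C\}$ and functions $f:T\to[0,\infty)$,*
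$$\inf_{v\in T}\Big(\frac{|Xv|^2}{2n}+f(v)\Big)-\inf_{v\in T}\Big(\frac{|Gv|^2}{2n}+f(v)\Big)\to0\quad\text{in probability}.$$

We apply the lemma, conditionally on $W$, to the vector $(\sigma(W\mathbf z),\sigma_*(\xi\cdot\mathbf z),\epsilon)$ with $v=(-\theta/\sqrt m,1,\sigma_\epsilon)$.

*Proof.* **Gaussian directions.** Put $\mathsf D=\operatorname{diag}(\mathbb E\sigma_j'(w_j\cdot\mathbf z))$ and $\|u\|_*=\|u\|_\infty+\|WW^\top\mathsf Du\|_\infty$. Let $\phi(v)=\mathbb Ee^{iv\cdot x}$. Let $\tilde{\mathbf z}=\tau\mathbf z+\sqrt{1-\tau^2}\,\mathbf z'$, where $\mathbf z'$ is an independent copy of $\mathbf z$ and $\tau$ is uniform on $[0,1]$. Writing $\circ$ for the entrywise product, the Gaussian covariance identity gives
$$\mathbb E[(u\cdot x)e^{iv\cdot x}]=i\,\mathbb E[\Gamma e^{iv\cdot x}],\qquad\Gamma=(v\circ\sigma'(W\mathbf z))\cdot q,\qquad q=WW^\top(u\circ\sigma'(W\tilde{\mathbf z})),$$
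and $\mathbb E\Gamma=u^\top\Sigma v$.

Each $q_j$ has mean $(WW^\top\mathsf Du)_j$ and is $O(\|u\|_\infty)$-Lipschitz, so $\mathbb Eq_j^2=O(\|u\|_*^2)$. Also $|\nabla\Gamma|=O(|v\circ q|+|v|\,\|u\|_\infty)$. The Poincaré inequality gives $\operatorname{Var}(\Gamma\mid\tau)=O(|v|^2\|u\|_*^2)$. Hence
$$u\cdot\nabla\phi(v)=-u^\top\Sigma v\,\phi(v)+O(|v|\,\|u\|_*).$$
Integrating along a segment, we find for bounded $u$ and $v$ that
$$\phi(v+u)=\phi(v)\,e^{-v^\top\Sigma u-u^\top\Sigma u/2}+O(\|u\|_*). \tag{16}$$

**Cells.** Let $\varepsilon=n^{-1/4}$. Round the coordinates of $(v,WW^\top\mathsf Dv)$ toward zero to $\varepsilon\mathbb Z$. Only $O(\varepsilon^{-2})$ of them remain nonzero. This partitions $T$ into $e^{o(n)}$ sets, each of $\|\cdot\|_*$-diameter at most $4\varepsilon$.

Split each set further as follows. Let $c$ minimize $c^\top\Sigma c$ on its closed convex hull, so that $c^\top\Sigma(v-c)\ge0$ on the set. Remove the points with $c^\top\Sigma(v-c)\le\varepsilon$ as one cell with center $c$, and repeat. Each round raises $c^\top\Sigma c$ by at least $2\varepsilon$, so there are $O(1/\varepsilon)$ rounds. We obtain $e^{o(n)}$ cells, on each of which
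$$\|v-c\|_*\le4\varepsilon,\qquad|c^\top\Sigma(v-c)|\le\varepsilon .$$

Take any fixed number of points $v_l$ in one cell. By (16), the characteristic functions of $(v_l\cdot x)_l$ and $(c\cdot x+(v_l-c)\cdot\mathbf g)_l$ differ by $o(1)$. Both families are tight. So expectations of any fixed bounded continuous function differ by $o(1)$, uniformly in the cell and the points.

**Replacement within a cell.** The rows are sub-Gaussian. Thus $\|X\|$ and $\|G\|$ are $O(\sqrt n)$, both in $L^2$ and with probability $1-e^{-n}$.

Divide the cell into $e^{C_\delta n}$ pieces of diameter at most $\delta$. Represent each piece by one point, carrying the infimum of $f$ on that piece. This changes expected minima by $O(\delta)$. Replacing the minimum by a soft minimum at inverse temperature $\beta n$ costs at most $C_\delta/\beta$.

Now replace $v\cdot x_i$ by $c\cdot x_i+(v-c)\cdot\mathbf g_i$, one row at a time. Each step changes the expectation by $(\beta n)^{-1}|\mathbb E\log Y-\mathbb E\log\tilde Y|$. Here
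$$Y=\int e^{-\beta(v\cdot x_i)^2/2}\,\pi(dv),$$
$\tilde Y$ is its replaced version, and $\pi$ is the Gibbs measure without row $i$. By the previous step, each fixed moment of $Y\in(0,1]$ agrees with that of $\tilde Y$ up to $o(1)$. By Jensen's inequality, both logarithms have bounded second moments. Truncating the logarithm and approximating it by polynomials gives $\mathbb E\log Y-\mathbb E\log\tilde Y=o(1)$.

Let $n\to\infty$, then $\beta\to\infty$, then $\delta\to0$. The expected minimum over the cell then agrees, up to $o(1)$, with the expected minimum for the residual $Xc+G(v-c)$.

**Conclusion.** By rotation invariance of $G$, this last expectation depends on $X$ only through $|Xc|$. Moreover, $|Xc|/\sqrt n-\sqrt{c^\top\Sigma c}\to0$ in $L^2$. The whole argument applies to Gaussian rows with the same cells, since (16) is then exact. So the expected cell minima for $X$ and for $G$ agree up to a uniform $o(1)$.

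Finally, continue the function $t^2/2$ of $t=|Xv|/\sqrt n$ linearly beyond a large constant. By the operator norm bounds, this has a negligible effect, both in expectation and in probability. Each cell minimum is then an $O(n^{-1/2})$-Lipschitz function of the Gaussian inputs. Gaussian concentration and a union bound over the $e^{o(n)}$ cells finish the proof. ∎

**Lemma D.2.** *Given $W$, the covariance of $(\sigma(W\mathbf z),y)$ differs by $o_P(1)$ in operator norm from that of $(W\mathbf z+\sqrt\zeta\,\mathbf z',\ F\xi\cdot\mathbf z+\sigma_0\epsilon)$, where $\mathbf z'\sim\mathcal N(0,I_m)$ is independent.*

*Proof.* Treat $\xi$ as an additional row of $W$, with activation $\sigma_*$. With probability tending to one, $\|W\|=O(1)$, all row norms are $1+o(1)$, and distinct rows have inner products $O(\sqrt{\log d/d})$. The activations are odd, so the Hermite expansion gives off-diagonal covariances
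$$\mathsf D_{jj}\mathsf D_{kk}\,w_j\cdot w_k+O(|w_j\cdot w_k|^3).$$
The remainders have squared Frobenius norm $O(\log^3d/d)$. The entries of $\mathsf D$ converge uniformly to $1$, or to $F$ for the added row. The diagonal covariances also converge uniformly to their stated values. ∎

The square roots of the two covariance matrices are then also $o_P(1)$ apart. The corresponding Gaussian designs can thus be coupled to differ by $o_P(\sqrt n)$ in operator norm.

## E Example cases

### E.1 Proof of Theorem 5.1

Let $\mathsf s_h(z)=\operatorname{sign}(z)(|z|-h)_+$. Put $P_h=\mathbb P(|Z|>h)$ and $N_h=\mathbb E\,\mathsf s_h(Z)^2$. We need two facts.

1. The ratio $N_h/P_h$ is non-increasing in $h$. This is Appendix A.2 applied to $r(t)=|t|$.
2. The ratio $P_h^2/N_h$ is non-increasing in $h$ and tends to zero. Indeed, $\mathsf s_h/\sqrt{N_h}$ maximizes $\mathbb E[Z\vartheta]-h\,\mathbb E|\vartheta|$ on the unit ball of $L^2$. Comparing two values of $h$ shows that $\mathbb E|\vartheta|$, and hence $\mathbb E[Z\vartheta]=P_h/\sqrt{N_h}$, is non-increasing. Also $P_h^2/N_h\le\mathbb E[Z^2;|Z|>h]$.

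For the elastic net, $\eta=w\,\mathsf s_h$ with $h=c_2$ and $w=1/(1+\gamma c_2/c_1)$. By (11), the non-null solutions with $a=1$ correspond exactly to the pairs $h,w>0$ that satisfy
$$D=\mu wP_h<\nu,\qquad\mu_e=\mu P_h^2/N_h,\qquad w=1-\gamma h\,\mathcal A(D,\mu_e)/\sqrt{N_h}.$$

Take such a pair $(h_0,w_0)$ at width $\mu$, and let $\mu'>\mu$. By the second fact, there is $h_1>h_0$ with $\mu'P_{h_1}^2/N_{h_1}=\mu_e$. On $[0,h_1]$, consider the continuous function
$$f(h)=\mu'P_h\Big(1-\frac{\gamma h}{\sqrt{N_h}}\,\mathcal A\big(D,\mu'P_h^2/N_h\big)\Big).$$
We have $f(0)=\mu'>D$. At $h_1$, the first fact gives $\mu'P_{h_1}=\mu_eN_{h_1}/P_{h_1}\le\mu P_{h_0}$, and the bracket is at most $w_0$. Thus $f(h_1)\le D$.

Some $h\in(0,h_1]$ therefore satisfies $f(h)=D$. This gives a solution at width $\mu'$ with the same $D$ and with effective width at least $\mu_e$. Its error is no larger.

It remains to match the null error at width $\mu'$. As $\lambda\to\infty$ in (9), we have $\mathbb E|\vartheta|\to0$ while $A$ stays bounded, so $\ell\to0$. Comparison with the null point gives $\limsup R(\lambda,1)\le\sigma_0^2+F^2$. ∎

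### E.2 Proof of Theorem 5.2

Put $\delta=\varepsilon^4/16$. The shrinkage functions are $\eta(z)=p_1z_+-p_2z_-$, where $p_1=1/(1+\delta c)$, $p_2=1/(1+c)$ and $c>0$. Hence
$$D=\frac\mu2(p_1+p_2),\qquad\mu_e=\frac\mu2\cdot\frac{(p_1+p_2)^2}{p_1^2+p_2^2}.$$
Write $\omega=1-(1-b)^2=b(2-b)$.

**Width $\mu=2$.** The condition $D<1$ is equivalent to $\delta c^2>1$. It implies $p_2/p_1\le\sqrt\delta$, so $\mu_e\le1+2\sqrt\delta=1+\zeta/2$. It also gives $\zeta(1-b)<b^2$, so $\omega\ge b\ge\zeta/2$. Since $\alpha_4\ge1-\omega$, we obtain $\mu_e-\alpha_4\le2\omega$. Moreover, $\alpha_1,\alpha_2\ge b^2/\omega$ and $\alpha_3\ge1-\omega$. Therefore
$$\mathcal R\ge\frac{b^2}\omega\Big(1+\frac{1-\omega}{2\omega}\Big)\ge\frac1{2(2-b)^2}\ge\frac18 .$$

**Widths $\mu=3/2$ and $\mu=3$.** Take $b=2\varepsilon$, so that $D=(1-2\varepsilon)(1+\varepsilon/2)<1$, and choose $c$ to attain this value of $D$. Then $\alpha_1=\alpha_2=O(\varepsilon)$, $\alpha_3=O(1)$ and $\alpha_4<1$.

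For $\mu=3$ we have $\mu_e\ge3/2$. For $\mu=3/2$ we have $p_1+p_2\to4/3$, so $c$ stays bounded, $(p_1,p_2)\to(1,1/3)$ and $\mu_e\to6/5$. In both cases, (3) gives $\mathcal R=O(\varepsilon)$. ∎
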